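# SimNets Beyond Kernel Machines: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short and elementary proof of the theorem of Cohen and Shashua that the weighted $l_p$ similarity used in SimNets cannot be realized by a kernel. The proof has two steps, both based on expanding the square $\|\mathbf w-\mathbf v\|^2$. If a realizing kernel existed, one could repeatedly subtract feature vectors from a fixed vector, lowering its squared norm by at least $1/2$ each time. The argument (i) covers every dimension and every order $p>0$, (ii) assumes no regularity of the kernel or of the input mappings, and (iii) needs no auxiliary lemma, eigenvalue estimate, orthogonal projection or Cauchy–Schwarz inequality.

## 1 Introduction

SimNets, introduced by Cohen and Shashua [1], are layered networks that compare their input to learned templates. With unweighted $l_p$ comparisons and $p\le2$, a SimNet with one hidden layer is a kernel machine. The main theorem of [1] says that this correspondence breaks down once each template carries its own weights, even if the kernel and the encoding of the input may be chosen freely. The theorem is restated in [2], which refers to [1] for the proof. We know of no other proof in the literature.

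Three observations lie behind this note. The first is that the proof in [1] establishes more than it needs. It determines one of the input mappings completely, constructs large nearly orthonormal sets, and estimates the eigenvalues of their Gram matrices. The second is that the obstruction it finds is of a familiar kind, in which a constant function fails to belong to a reproducing kernel Hilbert space (RKHS). This is known for the Gaussian kernel (cf. [3]), and for bounded kernels whose sections vanish at infinity ([4]), through series expansions and approximation arguments respectively. The third is that an elementary device suffices here, namely tracking a squared norm under additive updates, as in Novikoff's analysis of the perceptron ([5]).

In this note we use that device to prove the theorem in full. Several ideas are retained from [1]: bounding the norms of encoded inputs, ruling out encodings with zero weights, sending the input to infinity, and testing against a template with zero weights. Our contribution is a direct passage from these ideas to a contradiction.

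Sec. 2 sets up notation. Sec. 3 states the theorem and compares the arguments, and sec. 4 shows that two ingredients of the proof cannot be avoided. The entire proof of the theorem is in app. A, and it invokes no result from the works cited.

## 2 The weighted $l_p$ similarity

Write $\mathbb R_+^d=[0,\infty)^d$, and let $\mathbf 0$ and $\mathbf 1$ be the all-zeros and all-ones vectors. For $p>0$, the weighted $l_p$ similarity of an input $\mathbf x\in\mathbb R^d$ to a template $\mathbf z\in\mathbb R^d$ with weights $\mathbf u\in\mathbb R_+^d$ is $-\sum_i u_i|x_i-z_i|^p$. A SimNet output unit combines $n$ such similarities, with offsets $b_l$ and a parameter $c>0$:

$$h(\mathbf x)=\frac1c\log\left(\frac1n\sum_{l=1}^n e^{cb_l}\exp\Big\{-c\sum_{i=1}^d u_{l,i}|x_i-z_{l,i}|^p\Big\}\right)$$

The question is whether the inner exponentials are values of a single kernel.

A *kernel* on a set $\mathcal X$ is a function of the form $K(a,b)=\langle\psi(a),\psi(b)\rangle$, where the *feature mapping* $\psi$ takes $\mathcal X$ into a real inner-product space $\mathcal H$. Since such a space can always be completed, this is the usual notion, and the one used in [1]. (The statement in [1] prints the codomain of $K$ as $\mathbb R^d\times\mathbb R_+^d$. Its displayed identity and its proof both treat $K$ as real-valued, as we do.)

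## 3 SimNets and kernel machines

### 3.1 No kernel realizes the weighted similarity

Both arguments of a kernel come from the same set. To be compared with a weighted template $[\mathbf z,\mathbf u]$, an input must therefore be encoded as a pair $[Z(\mathbf x),U(\mathbf x)]$ of the same type. The theorem rules out all encodings and all kernels (proof in app. A):

**Theorem 1** (Cohen and Shashua [1]). *Let $d\in\mathbb N$, $c>0$ and $p>0$. No choice of mappings $Z:\mathbb R^d\to\mathbb R^d$, $U:\mathbb R^d\to\mathbb R_+^d$ and of a kernel $K$ on $\mathbb R^d\times\mathbb R_+^d$ satisfies*

$$K\big([Z(\mathbf x),U(\mathbf x)],[\mathbf z,\mathbf u]\big)=\exp\Big\{-c\sum_{i=1}^d u_i|x_i-z_i|^p\Big\}\tag{1}$$

*for all $\mathbf x,\mathbf z\in\mathbb R^d$ and $\mathbf u\in\mathbb R_+^d$.*

To see the idea, let $\mathbf v_t$ be the feature vector of the input $(t,\dots,t)$. Step 1 of the proof shows that $\langle\mathbf v_t,\mathbf v_s\rangle\to0$ as $t\to\infty$, for each fixed $s$. Step 2 starts from a template with zero weights, whose inner product with every $\mathbf v_t$ is $1$. Subtracting some $\mathbf v_s$ shortens this vector, yet leaves the limit of its inner products with $\mathbf v_t$ unchanged. The subtraction can thus be repeated forever, which is impossible.

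### 3.2 Comparison with earlier arguments

The table sets the stages of the proof in [1] against their counterparts here.

| Stage in [1] | In app. A |
|---|---|
| Encoded inputs have norm exactly $1$, by the equality case of Cauchy–Schwarz | Only the immediate bound $\le1$ is used |
| $Z$ is the identity | Not needed |
| $U$ never vanishes, by the two stages above and Cauchy–Schwarz again | Step 1, by expanding a square |
| Construction of $\epsilon$-orthonormal sets of every size | Not needed |
| A lemma on such sets, proved by orthogonal projection, eigenvalue bounds and Gershgorin's theorem | Replaced by step 2, which expands the same square |

One could also shorten [1] using RKHS theory. After step 1, the kernel $\langle\mathbf v_t,\mathbf v_s\rangle$ on $\mathbb N$ is bounded and its sections vanish at infinity. By Propositions 1 and 2(ii) of [4], every function $t\mapsto\langle\mathbf v_t,\mathbf w\rangle$ then tends to zero, and the template with zero weights gives a contradiction. This route moves the work into the cited propositions, which rest on completeness, projection onto a closed span, Cauchy–Schwarz and uniform approximation. Step 2 uses none of these tools.

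## 4 Other settings – positive weights and bounded inputs

The proof uses weights that vanish and inputs that tend to infinity. It is natural to ask whether an argument could dispense with either. When $p=1$ it cannot (proof in app. B):

**Proposition 1.** *Let $p=1$, $d\in\mathbb N$ and $c,R>0$, and set $Z(\mathbf x)=\mathbf x$, $U(\mathbf x)=\mathbf 1$. There is a kernel $K$ on $\mathbb R^d\times\mathbb R_+^d$ for which eqn. 1 holds whenever each coordinate $i$ satisfies $u_i>0$ or $|x_i|\le R$.*

Thus thm. 1 becomes false for $p=1$ if all weights are required to be strictly positive, and also if the inputs are confined to a bounded set. The proposition follows from the classical description of the Laplacian kernel's RKHS as a Sobolev space (see [6] for inclusions between the spaces of kernels with different widths). It plays no part in the proof of thm. 1.

## 5 Discussion

We proved the theorem of Cohen and Shashua from the axioms of an inner product. Only four properties of the exponentiated similarity enter:

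- It is at most $1$.
- It equals $1$ when all weights vanish.
- For any other weights, it tends to $0$ along the inputs $(t,\dots,t)$.
- It tells these inputs apart.

This explains why $d$, $c$ and $p$ require no separate treatment, and why the threshold $p=2$ of the unweighted case never appears. Prop. 1 marks the reach of the theorem: any proof covering all orders $p$ must use both zero weight entries and unbounded inputs.

## A Proof of theorem 1

Suppose $Z$, $U$ and $K$ satisfy eqn. 1, and let $\psi$ be a feature mapping of $K$ into $\mathcal H$. For $t\in\mathbb N$ put $\mathbf v_t:=\psi([Z(t\mathbf 1),U(t\mathbf 1)])$, so that

$$\langle\mathbf v_t,\psi([\mathbf z,\mathbf u])\rangle=\exp\Big\{-c\sum_{i=1}^d u_i|t-z_i|^p\Big\}.$$

The right-hand side is at most $1$. It equals $1$ if $\mathbf u=\mathbf 0$, and tends to $0$ as $t\to\infty$ if $\mathbf u\ne\mathbf 0$. Each $\mathbf v_s$ is itself of the form $\psi([\mathbf z,\mathbf u])$, with $\mathbf u=U(s\mathbf 1)$. In particular $\|\mathbf v_s\|^2\le1$.

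**Step 1: for each $s$, $\langle\mathbf v_t,\mathbf v_s\rangle\to0$ as $t\to\infty$.** Otherwise $U(s\mathbf 1)=\mathbf 0$, so $\langle\mathbf v_{s+1},\mathbf v_s\rangle=1$ and

$$\|\mathbf v_s-\mathbf v_{s+1}\|^2\le1-2+1=0.$$

But $\mathbf v_s\ne\mathbf v_{s+1}$, since their inner products with $\psi([s\mathbf 1,\mathbf 1])$ are $1$ and $e^{-cd}$.

**Step 2: descent.** Let $W$ be the set of $\mathbf w\in\mathcal H$ with $\langle\mathbf v_t,\mathbf w\rangle\to1$ as $t\to\infty$. It contains $\psi([\mathbf 0,\mathbf 0])$. Given $\mathbf w\in W$, choose $s$ with $\langle\mathbf v_s,\mathbf w\rangle\ge3/4$. Then $\mathbf w-\mathbf v_s\in W$ by step 1, and

$$\|\mathbf w-\mathbf v_s\|^2=\|\mathbf w\|^2-2\langle\mathbf v_s,\mathbf w\rangle+\|\mathbf v_s\|^2\le\|\mathbf w\|^2-\tfrac12.$$

After finitely many repetitions we reach a vector of negative squared norm, a contradiction. $\blacksquare$

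## B Proof of proposition 1

Let $\mathcal H$ be the space of continuous functions $f:\mathbb R\to\mathbb R$ that are piecewise $C^1$ with finitely many pieces, vanish at $\pm\infty$, and have $f$ and $f'$ square-integrable. Equip it with the inner product

$$\langle f,g\rangle:=\frac1{2c}\int_{\mathbb R}\big(f'g'+c^2fg\big).$$

For $u>0$ let $f_{z,u}(y):=e^{-cu|y-z|}$. Let $f_{z,0}$ be a fixed continuous, piecewise linear, compactly supported function equal to $1$ on $[-R,R]$. All these functions lie in $\mathcal H$.

Fix $x\in\mathbb R$ and $f\in\mathcal H$, and write $k:=f_{x,1}$. Away from $x$ we have $k''=c^2k$, so $k'f'+c^2kf=(k'f)'$ at all but finitely many points. Integrating on each side of $x$, and using $k'(x^-)=c$ and $k'(x^+)=-c$, gives

$$\langle f_{x,1},f\rangle=\frac{k'(x^-)-k'(x^+)}{2c}\,f(x)=f(x).$$

Now define

$$K([\mathbf z,\mathbf u],[\mathbf z',\mathbf u']):=\prod_{i=1}^d\langle f_{z_i,u_i},f_{z'_i,u'_i}\rangle.$$

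This is a kernel, with feature mapping $[\mathbf z,\mathbf u]\mapsto f_{z_1,u_1}\otimes\dots\otimes f_{z_d,u_d}$. It satisfies $K([\mathbf x,\mathbf 1],[\mathbf z,\mathbf u])=\prod_i f_{z_i,u_i}(x_i)$. The $i$'th factor equals $e^{-cu_i|x_i-z_i|}$ whenever $u_i>0$ or $|x_i|\le R$, which gives eqn. 1 in the stated range. $\blacksquare$
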